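# Local Maxima of Random Overcomplete Tensors: Spurious, Stable, and Exponentially Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** A basic way to decompose the tensor $\sum_{i\le n}a_i^{\otimes4}$, with independent Gaussian components in $\mathbb R^d$, is to maximize $f(x)=\sum_i\langle a_i,x\rangle^4$ on the unit sphere. Ge and Ma (2017) proved that every local maximum lying sufficiently far above the mean of $f$ recovers a component, and asked whether other local maxima exist. We show that they do. When $n\gg d\log^2d$ and $n$ is polynomial in $d$, there are, with high probability, exponentially many nondegenerate local maxima that are nearly orthogonal to every component. Each is an attracting fixed point of the tensor power method. For every order $p\ge3$, we also obtain a spurious maximum, enclosed by an explicit barrier, once $n\gg d\log^{p-2}d$.

| value of $f$ | local maxima | cosine with the components | source |
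|---|---|---|---|
| above $3n+\gamma\sqrt{nd}$, for a large constant $\gamma$ | exactly $2n$ | $\pm(1-o(1))$ with one of them | Ge and Ma (2017) |
| $3n+(e_\star\pm\delta)\sqrt{nd}$, with $e_\star\approx15.26$ | at least $e^{cd}$ | $O(\sqrt{\log n/d})$ with all of them | Theorem 10 |

*Table 1. The landscape of a random fourth-order tensor of rank $n=d^{\,\theta}$, $1<\theta<2$.*

Tensor decomposition underlies moment methods for latent variable models (Anandkumar et al., 2014). For orthogonal components, local search succeeds because every local maximum of the associated polynomial is a component (Ge et al., 2015). Many models, however, have more latent factors than observed coordinates. Random tensors of this overcomplete kind can still be decomposed by sum-of-squares methods (Ma et al., 2016), and their components are nearly orthogonal. It is therefore natural to hope that their landscapes are benign as well.

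We show that this hope fails once the rank exceeds the dimension by a polylogarithmic factor. Away from the components, the sum of many small contributions behaves like a spin glass. The main difficulty is to prove that its peaks withstand the pull of each of the $n$ components.

## 1. Introduction

We describe the problem and the earlier approaches to it, and then outline the argument. The formal development begins in Section 2. The standard Gaussian inequalities used throughout are stated in the Appendix.

### 1.1 Phenomenology

**Learning problem 1 (Random tensor decomposition).** Fix $p\ge3$ and $n,d\ge2$. Let $A\in\mathbb R^{n\times d}$ have independent rows $a_i\sim\mathcal N(0,I_d)$. Given $\sum_i a_i^{\otimes p}$, one seeks the components by maximizing
$$f(x)=\sum_{i=1}^n\langle a_i,x\rangle^p$$
over the unit sphere $S\subset\mathbb R^d$. We write $\alpha=n/d$.

Take $p=4$ and $d\ll n\ll d^2$. A random point has $f\approx3n$ and $\|Ax\|_\infty\asymp\sqrt{\log n}$. A normalized component has $f\approx d^2$ and $\|Ax\|_\infty\approx\sqrt d$. We call a local maximum *spurious* if $\|Ax\|_\infty=o(\sqrt d)$.

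A rough comparison suggests when such maxima might be stable. The fluctuations of $f$ produce curvature of order $\sqrt\alpha$ in the variable $\langle a_i,x\rangle$, whereas the $i$th summand contributes curvature of order $|\langle a_i,x\rangle|^{p-2}$. If $\|Ax\|_\infty<K$, the relevant ratio is
$$\varepsilon=K^{p-2}/\sqrt\alpha. \tag{1}$$
This comparison is only motivation, but $\varepsilon$ will turn out to bound the failure probability of our construction, up to a constant.

### 1.2 Previous attempts to describe the landscape

**Local analysis and superlevel sets.** Anandkumar et al. (2015) established convergence near the components. The closest work to ours is that of Ge and Ma (2017), who used the Kac–Rice formula to prove the first row of Table 1 and left the rest of the sphere as an open problem. Kileel et al. (2021) obtained superlevel guarantees for a modified objective. Qu et al. (2020) treated incoherent tight frames with bounded $n/d$.

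**Dynamics.** Wu and Zhou (2023) showed that, for sufficiently overcomplete tensors, randomly initialized power iteration needs polynomially many steps to approach a component. Slow progress does not by itself imply the existence of a trap.

**Random landscapes.** Expected numbers of critical points are known for Gaussian fields on the sphere (Auffinger and Ben Arous, 2013) and for sums of ridge functions with $n/d$ fixed (Maillard et al., 2020). The latter work also predicts typical counts by a nonrigorous replica calculation.

Two gaps separate these results from the question of Ge and Ma.

- **Existence.** A large expected count does not show that a typical tensor has even one spurious maximum.
- **Exactness.** A Gaussian approximation controls values only up to $o(\sqrt{nd})$. A single large $\langle a_i,x\rangle$ can destroy local maximality while remaining invisible at that precision.

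### 1.3 Overview: existence and multiplicity

We truncate each summand of $f$ at level $K$. A local maximum of the truncated objective with $\|Ax\|_\infty<K$ is an exact local maximum of $f$.

**Existence.** Rotating $A$ toward an independent copy preserves its law, and hence the expected maximum. To first order, the rotation adds an independent Gaussian field, which would raise the maximum if the near-maximizers formed a wide set. That set is therefore narrow. Deleting one component changes it little, so no component can be strongly correlated with any of its points. This is Proposition 4, and Theorem 7 follows directly.

**Multiplicity.** Proposition 4 holds under arbitrary constraints and deterministic potentials. We use this freedom to attach to $x$ an auxiliary point $y$, on which a random linear field acts. The point $y$ selects a region, and an overlap gap ensures that $x$ is an unconstrained local maximum there. Any prescribed region is selected with exponentially small probability. Consequently, exponentially many regions contain a maximum (Theorem 10).

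Several ingredients have precedents. Leave-one-out arguments are standard in high-dimensional estimation (El Karoui et al., 2013). Perturbing the disorder to study near-maximizers is a theme of Chatterjee (2014), and Chen et al. (2018) use it to find exponentially many near-optimal spin configurations. The Lindeberg comparison follows the approach to spin-glass universality of Carmona and Hu (2006).

## 2. Concepts and Methods

Unless stated otherwise, $c,C>0$ depend only on $p$. Throughout, we assume
$$K\ge4\sqrt{\log n},\qquad \varepsilon\le1. \tag{2}$$
In particular, $n\ge d$. The proofs of Lemmas 2 and 3 and of Proposition 6 are deferred to Section 4.

### 2.1 The truncated objective

**Lemma 1.** *Almost surely, all critical points of $f$ on $S$ are nondegenerate, and so there are finitely many.*

*Proof.* Suppose $A$ has rank $d$. For each $x\in S$, some $\langle a_i,x\rangle$ is nonzero. Adding $w\perp x$ to $a_i$ changes the spherical gradient by $p\langle a_i,x\rangle^{p-1}w$. The gradient, as a function of $(A,x)$, is thus transverse to the zero section. Parametric transversality gives the claim. ∎

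Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$\psi(r)=r^p\chi(r/K),\qquad F_A(x)=\sum_i\psi(\langle a_i,x\rangle),\qquad v_A(x)=\big(\psi'(\langle a_i,x\rangle)\big)_{i\le n}.$$
Then $F_A=f$ wherever $\|Ax\|_\infty\le K$. Moreover,
$$|\psi|\le(2K)^p,\qquad |\psi^{(j)}(r)|\le C\min(K,|r|)^{p-j}\quad(j\le3). \tag{3}$$

**Lemma 2.** *Let $B$ be an independent copy of $A$, and set $A_t=A\cos t+B\sin t$. For all $t\ge0$:*

1. $\mathbb E\sup_{x\in S}|F_{A_t}(x)-F_A(x)-t\,v_A(x)^\top Bx|\le Ct^2\sqrt{nd}$.
2. $\mathbb E\sup_{x\in S}|F_{A_t}(x)-F_A(x)|\le Ct\sqrt{nd}$.
3. *With probability at least $1-C\varepsilon$, we have $\inf_{x\in S}\|v_A(x)\|^2\ge c_0n$, where $c_0=c_0(p)>0$.*

### 2.2 Rotational invariance and near-maximizers

The *width* of a compact set $X\subseteq S$ is
$$w(X)=\mathbb E\sup_{x\in X}|\langle g,x\rangle|,\qquad g\sim\mathcal N(0,I_d).$$

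**Lemma 3.** *Fix $A$ with $\inf_S\|v_A\|^2\ge c_0n$. For every nonempty compact $X\subseteq S$,*
$$w(X)\le C+Cn^{-1/2}\,\mathbb E_B\sup_{x\in X}v_A(x)^\top Bx.$$

The next statement is the main tool. Fix $\tau\in(0,\pi/2]$ and $\Lambda\ge0$. Let $\tilde A$ be an independent copy of $A$, and put
$$A'=A\cos\tau+\tilde A\sin\tau. \tag{4}$$
For a deterministic nonempty compact set $Z\subseteq S\times S$ and a deterministic continuous function $R:Z\to\mathbb R$, define on $Z$
$$\Phi(x,y)=F_A(x)+\Lambda F_{A'}(y)+R(x,y).$$

**Proposition 4 (Delocalization).** *With probability at least $1-C\varepsilon$, every $(x,y)\in Z$ with $\Phi(x,y)\ge\max\Phi-K^p$ satisfies $\|Ax\|_\infty<K$. The constant $C$ depends only on $p,\tau,\Lambda$.*

*Proof.* In this proof, constants may depend on $p,\tau,\Lambda$. Since $\varepsilon\ge n^{-1/2}$, we may assume that $n$, and hence $K$, exceeds a large constant. Put $D=(1+\Lambda)(2K)^p$ and
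$$X(\delta)=\{x:\ \Phi(x,y)\ge\max\Phi-\delta\text{ for some }y\text{ with }(x,y)\in Z\}.$$

*Step 1: the near-maximizers have small width.* Let $(B,\tilde B)$ be an independent copy of $(A,\tilde A)$. Let $\Phi_t$ be the objective built from $(A,\tilde A)\cos t+(B,\tilde B)\sin t$. It has the same law as $\Phi$, and its derivative at $t=0$ is
$$\dot\Phi(x,y)=v_A(x)^\top Bx+\Lambda\,v_{A'}(y)^\top B'y,\qquad B'=B\cos\tau+\tilde B\sin\tau.$$
Set
$$J=\mathbb E\big[\max(\Phi+t\dot\Phi)\,\big|\,A,\tilde A\big]-\max\Phi.$$
Since $\dot\Phi$ is conditionally centered, $J\ge0$. Apply Lemma 2(1) to $(A,B)$ and to $(A',B')$. Together with $\mathbb E\max\Phi_t=\mathbb E\max\Phi$, this gives
$$\mathbb EJ\le Ct^2\sqrt{nd}. \tag{5}$$

For a lower bound, write $B=B'\cos\tau+B''\sin\tau$. Here $B''=B\sin\tau-\tilde B\cos\tau$ is a standard Gaussian matrix independent of $B'$. Restrict the maximum in $J$ to pairs with $\Phi\ge\max\Phi-5D$, and average out $B'$ by Jensen's inequality. This yields
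$$J\ge t\sin\tau\ \mathbb E_{B''}\sup_{x\in X(5D)}v_A(x)^\top B''x-5D.$$
On the event that $\inf\|v_A\|^2\ge c_0n$ and $w(X(5D))>K/2$, Lemma 3 gives $J\ge c_1tK\sqrt n-5D$ for a constant $c_1>0$. Choose $t=6D/(c_1K\sqrt n)$, so that $J\ge D$ on this event. Markov's inequality, (5) and Lemma 2(3) now imply
$$\mathbb P\big(w(X(5D))>K/2\big)\le C\varepsilon+\frac{CD\sqrt{nd}}{K^2n}\le C\varepsilon. \tag{6}$$

*Step 2: leaving out one component.* Remove the $i$th summand from both $F_A$ and $F_{A'}$, and let $X_i(\delta)$ be the resulting sets of near-maximizers. They are independent of $a_i$. The objective changes by at most $D$ at every point, so
$$X(K^p)\subseteq X_i(3D)\subseteq X(5D).$$
Conditional on the other rows, Gaussian concentration gives
$$\mathbb P\Big(w(X_i(3D))\le K/2,\ \sup_{x\in X_i(3D)}|\langle a_i,x\rangle|\ge K\Big)\le e^{-K^2/8}\le n^{-2}.$$
Outside the single event in (6), all the sets $X_i(3D)$ have width at most $K/2$. A union bound over $i$ therefore gives total failure probability at most $C\varepsilon+1/n\le C\varepsilon$. ∎

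### 2.3 The Gaussian model

This subsection is needed only for the exponential count, and we take $p=4$. If two standard Gaussians have correlation $s$, their fourth powers have covariance
$$\xi(s)=72s^2+24s^4.$$
For $\zeta(s)=c_2s^2+c_4s^4$ with $c_2,c_4>0$, let $H_\zeta$ be the centered Gaussian field on $S$ with covariance $\zeta(\langle x,y\rangle)/d$. Write $H=H_\xi$.

Let $\mathcal K$ consist of the measures $\nu(ds)=m(s)\,ds+\Delta\delta_1(ds)$ on $[0,1]$, where $\Delta>0$ and $m:[0,1)\to[0,\infty)$ is nondecreasing, right-continuous and integrable. With $q(s)=\nu([s,1])$, set
$$\mathcal Q_{\zeta,h}(\nu)=\frac12\int(\zeta'(s)+h^2)\,\nu(ds)+\frac12\int_0^1\frac{ds}{q(s)},\qquad \mathcal P(\zeta,h)=\inf_{\nu\in\mathcal K}\mathcal Q_{\zeta,h}(\nu).$$
We use the following results on even spherical spin glasses. Parts 1 and 2 are due to Chen and Sen (2017); see also Jagannath and Tobasco (2017). Part 3 is due to Auffinger and Chen (2018).

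**Fact 5.**

1. *For $h\ge0$, we have $\mathbb E\max_S(H_\zeta(x)+hx_1)\to\mathcal P(\zeta,h)$ as $d\to\infty$. The infimum is attained at a unique $\nu\in\mathcal K$.*
2. *Take the minimizer for $h=0$. Let $\rho$ be the measure on $[0,1)$ with $\rho([0,s])=m(s)$, and put*
$$G(u)=\int_u^1\Big(\zeta'(s)-\int_0^s\frac{dr}{q(r)^2}\Big)ds.$$
*Then $G'(1)=0$, $G\ge0$ on $[0,1]$, and $G=0$ on $\operatorname{supp}\rho$.*
3. *Suppose $a<b$ belong to $\operatorname{supp}\rho\cup\{1\}$ and $G>0$ on $(a,b)$. For each $u\in(a,b)$ there is $\eta_0>0$ such that, with probability tending to one, no two points with $\langle x,y\rangle=u$ both satisfy $H_\zeta\ge\mathcal P(\zeta,0)-\eta_0$.*

Define $e_\star=\mathcal P(\xi,0)$. Then
$$15.25<e_\star<15.26. \tag{7}$$
For the upper bound, take $m\equiv0.04$ and $\Delta=0.048$. For the lower bound, $\int\xi'\,d\nu=\int_0^1\xi''q$, so the arithmetic–geometric mean inequality gives $\mathcal Q_{\xi,0}\ge\int_0^1\sqrt{\xi''}>15.25$.

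We compare $F_A$ with $H$ in the regime
$$d\to\infty,\qquad \frac{n}{d\log^2d}\to\infty,\qquad \log n=O(\log d),\qquad K=4\sqrt{\log n}, \tag{8}$$
in which $\varepsilon\to0$. Put
$$\bar F_A(x)=\frac{F_A(x)-\mathbb EF_A(x)}{\sqrt{nd}}.$$
The mean $\mathbb EF_A(x)=3n+o(1)$ does not depend on $x$.

**Proposition 6 (Universality).** *Assume (8). Let $\ell\in\{1,2\}$, let $Z\subseteq S^\ell$ be nonempty and compact, and let $R:Z\to\mathbb R$ be $L$-Lipschitz. Uniformly in the deterministic pair $(Z,R)$,*
$$\Big|\mathbb E\max_Z\Big(\sum_{j\le\ell}\bar F_A(x^j)+R\Big)-\mathbb E\max_Z\Big(\sum_{j\le\ell}H(x^j)+R\Big)\Big|\le(1+L)\,o(1).$$

These maxima also concentrate. Replacing one row changes $\bar F_A$ uniformly by at most $CK^4/\sqrt{nd}$. By the Efron–Stein inequality, any functional of $(\bar F_A,\bar F_{A'})$ that is $O(1)$-Lipschitz in the supremum norm has variance
$$O(K^8/d)=o(1). \tag{9}$$

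## 3. Landscape Analysis

### 3.1 Every order: a spurious maximum and its barrier

**Theorem 7.** *Let $p\ge3$ and $K\ge4\sqrt{\log n}$. With probability at least $1-C_pK^{p-2}\sqrt{d/n}$, the function $f$ has a nondegenerate local maximum $\hat x$ such that the connected component of*
$$\{x\in S:\ f(x)\ge f(\hat x)-K^p\}$$
*containing $\hat x$ lies in $\{\|Ax\|_\infty<K\}$.*

*Proof.* Taking $C_p\ge1$, we may assume (2). Apply Proposition 4 with $\Lambda=0$, $\tau=\pi/2$, $R=0$ and $Z=S\times S$. Let $\hat x$ maximize $F_A$. Then $\|A\hat x\|_\infty<K$, so $f=F_A$ near $\hat x$. Hence $\hat x$ is a local maximum of $f$, and it is nondegenerate by Lemma 1.

Every point with $\|Ax\|_\infty=K$ satisfies $f(x)=F_A(x)<f(\hat x)-K^p$. The component contains no such point, and the claim follows by connectedness. ∎

With $K=4\sqrt{\log n}$ and $n$ polynomial in $d$, spurious maxima therefore exist with high probability once $n\gg d\log^{p-2}d$. For third-order tensors, $n\gg d\log d$ suffices.

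Larger values of $K$ give higher barriers. For $p=4$ and $d\log^2d\ll n\ll d^2$, the barrier $K^p$ can be any prescribed quantity of order $o(n/d)$. Every path from $\hat x$ to a component must first descend by that amount.

### 3.2 Order four: an overlap gap and a comparison of fields

We need two properties of the particular covariance $\xi$. Note that $\xi'(1)=240$ and $\xi''(1)=432$.

**Lemma 8.** *There are $u\in[0.998,1)$ and $\eta_0>0$ such that*
$$\limsup_{d\to\infty}\ \mathbb E\max_{\langle x,y\rangle=u}\big(H(x)+H(y)\big)\le2e_\star-\eta_0.$$

*Proof.* Use the notation of Fact 5 with $\zeta=\xi$. If $m\equiv0$, then $\mathcal Q_{\xi,0}(\nu)\ge\sqrt{240}$, contrary to (7). Thus $\operatorname{supp}\rho$ is nonempty.

We have $G\ge0$, $G(1)=0$ and $G'(0)=G'(1)=0$. Hence $G'$ vanishes at every zero of $G$. Also, $G''=q^{-2}-\xi''$ has the sign of
$$\omega(s)=\xi''(s)^{-1/2}-q(s).$$
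Between two zeros of $G$, either $G$ vanishes identically or, by the mean value theorem, $G''$ takes the signs $+,-,+$ in this order. Consequently, *an interval containing three zeros of $G$ contains at least four zeros of $\omega$.*

The function $q$ is concave, and
$$\frac{d^2}{ds^2}\,\xi''(s)^{-1/2}=\frac{4s^2-1}{6(1+2s^2)^{5/2}}.$$
Thus $\omega$ is strictly convex on $[1/2,1]$, and $G$ has at most two zeros there. It follows that $\operatorname{supp}\rho$ has a largest element $a<1$.

On $[a,1]$ the function $q$ is affine, so $\omega''$ has at most one zero there. By Rolle's theorem, $\omega$ has at most three. Since $G(a)=G(1)=0$, we conclude that $G>0$ on $(a,1)$.

Apply Fact 5(3) with any $u\in(a,1)$ satisfying $u\ge0.998$. With probability tending to one, the maximum in the lemma is at most $2e_\star-\eta_0+o(1)$. Its variance is $O(1/d)$, so the same bound holds for its mean. ∎

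The second property compares a linear field with a quadratic one. The quadratic field below has larger increments within any small cap, yet it raises the global maximum by less.

**Lemma 9.** *For $0<h\le0.1$ and $\kappa=h^2/1.99$,*
$$\mathcal P(\xi+\kappa s^2,0)<\mathcal P(\xi,h).$$

*Proof.* Let $\nu$ minimize $\mathcal Q_{\xi,h}$. Put $T=\nu([0,1])$ and $I=\int(1-s)\,\nu(ds)$. Convexity of $\xi'$ on $[0,1]$ gives $\int\xi'\,d\nu\ge240T-432I$, while $\int_0^1q^{-1}\ge1/T$. The arithmetic–geometric mean inequality and Fact 5(1) then yield
$$240-432\,I/T\le\mathcal P(\xi,h)^2\le(e_\star+h)^2<236.$$
Hence $I>0.009\,T$. Using the same $\nu$ in the other variational problem,
$$\mathcal P(\xi+\kappa s^2,0)-\mathcal P(\xi,h)\le\kappa(T-I)-\frac{h^2T}2=\kappa\,(0.005\,T-I)<0.\qquad∎$$

### 3.3 Order four: exponentially many spurious maxima

**Theorem 10.** *Let $p=4$ and $d\to\infty$, with $n/(d\log^2d)\to\infty$ and $\log n=O(\log d)$. For every $\delta>0$ there is $c=c(\delta)>0$ such that, with probability tending to one, $f$ has at least $e^{cd}$ nondegenerate local maxima $x\in S$ satisfying*
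$$\max_i|\langle a_i,x\rangle|<4\sqrt{\log n},\qquad \big|f(x)-3n-e_\star\sqrt{nd}\big|\le\delta\sqrt{nd}.$$

*Proof.* Let $\mathcal M$ be the set of local maxima satisfying the two inequalities. It depends only on $A$. By Lemma 1, it is almost surely finite and its elements are nondegenerate.

*Constants.* Take $u,\eta_0$ from Lemma 8, and set
$$\eta=\min(\eta_0/13,\ \delta/5,\ 0.1),\qquad h=\eta/2,\qquad \kappa=h^2/1.99.$$
By Lemma 9, the number $\sigma=\mathcal P(\xi,h)-\mathcal P(\xi+\kappa s^2,0)$ is positive. Put $\Lambda=\max(1,16\eta/\sigma)$. By Lemma 2(2), we can fix a constant $\tau>0$ in (4) such that $\mathbb E\sup|\bar F_{A'}-\bar F_A|\le\eta/2$.

*The auxiliary problem.* Let $g\in\mathbb R^d$ and $W\in\mathbb R^{d\times d}$ have independent standard Gaussian entries, independent of $(A,A')$. Define
$$Y(y)=\bar F_{A'}(y)+\frac{h\langle g,y\rangle}{\sqrt d},\qquad Q=\mathbb E_W\max_{y\in S}\Big(\bar F_{A'}(y)+\sqrt{\kappa/d}\ y^\top Wy\Big).$$
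Consider the problem
$$\max_{\langle x,y\rangle\ge u}\ \bar F_A(x)+\Lambda Y(y). \tag{10}$$
Write $M=\max\bar F_A$. The following hold with probability tending to one.

- **(a)** $M=e_\star+o(1)$, and $\bar F_A(x)+\bar F_A(y)<2M-12\eta$ whenever $\langle x,y\rangle=u$.
- **(b)** $\sup|Y-\bar F_A|\le2\eta$.
- **(c)** $\max Y\ge Q+3\sigma/4$.
- **(d)** Every maximizer $(\hat x,\hat y)$ of (10) has $\|A\hat x\|_\infty<K$.

Statement (a) follows from Fact 5(1), Lemma 8, Proposition 6 and (9). Statement (b) follows from the choice of $\tau$, from (9), and from $\|g\|\le2\sqrt d$.

For (c), apply Proposition 6 and (9) conditionally on $g$. Since $\|g\|/\sqrt d\to1$ and the law of $H$ is rotation invariant, $\max Y\to\mathcal P(\xi,h)$ in probability. Next apply Proposition 6 conditionally on $W$, using $\mathbb E\|W\|=O(\sqrt d)$. The field $y^\top Wy$ has covariance $\langle y,y'\rangle^2$, so $\mathbb EQ\to\mathcal P(\xi+\kappa s^2,0)$. By (9), $Q$ converges in probability to the same limit. This proves (c).

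Statement (d) is Proposition 4, applied conditionally on $g$ after multiplying (10) by $\sqrt{nd}$.

*The auxiliary problem produces an element of $\mathcal M$.* Assume (a)–(d). Let $(\hat x,\hat y)$ solve (10), and let $y^\circ$ maximize $Y$. By (b), $\bar F_A(y^\circ)\ge M-4\eta$. Comparison with the feasible pair $(y^\circ,y^\circ)$ gives
$$\bar F_A(\hat x)\ge M-4\eta,\qquad Y(\hat y)\ge\max Y-4\eta/\Lambda. \tag{11}$$
Using (b) again, $\bar F_A(\hat y)\ge M-8\eta$. Thus (a) excludes $\langle\hat x,\hat y\rangle=u$, and the constraint in (10) is inactive.

It follows that $\hat x$ is a local maximum of $F_A$, and by (d) also of $f$. Its value lies in the required range by (11), so $\hat x\in\mathcal M$. Furthermore, (c) and (11) give $Y(\hat y)\ge Q+\sigma/2$.

Write $U_x=\{y\in S:\langle x,y\rangle\ge u\}$. We have shown that the event
$$\mathcal E=\Big\{\max_{U_x}Y\ge Q+\sigma/2\ \text{ for some }x\in\mathcal M\Big\}$$
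has probability tending to one.

*A fixed cap is rarely selected.* Condition on $(A,A')$ and fix $x\in S$. Any two points of $U_x$ have inner product $s\ge2u^2-1\ge0.99$. Therefore
$$2h^2(1-s)\le2\kappa(1-s^2).$$
Up to the common factor $1/d$, these are the increment variances of the linear and the quadratic field. The Sudakov–Fernique inequality, with common mean $\bar F_{A'}$, gives $\mathbb E_g\max_{U_x}Y\le Q$.

This maximum is $(h/\sqrt d)$-Lipschitz in $g$. Gaussian concentration and a union bound over $\mathcal M$ give
$$\mathbb P(\mathcal E\mid A,A')\le|\mathcal M|\exp\Big(-\frac{\sigma^2d}{8h^2}\Big).$$
The left side is at least $1/2$ with probability tending to one. Hence $|\mathcal M|\ge\frac12\exp(\sigma^2d/(8h^2))$ with probability tending to one. ∎

**Remark (The power method).** Every maximum in Theorem 10 is an attracting fixed point of $x\mapsto\nabla f(x)/\|\nabla f(x)\|$. Indeed, $\nabla f(x)=4f(x)x$ there, and the derivative of the iteration is $P\nabla^2f(x)P/(4f(x))$, where $P=I-xx^\top$. This matrix is positive semidefinite because $f$ is convex on $\mathbb R^d$. Its eigenvalues are less than one because the spherical Hessian $P\nabla^2f(x)P-4f(x)P$ is negative definite on $x^\perp$.

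**Remark (Sharpness of the superlevel guarantee).** The conclusion in the first row of Table 1 fails for every $\gamma<e_\star$. The scale $\sqrt{nd}$ in the theorem of Ge and Ma is therefore optimal.

## 4. Further Estimates and Proofs

### 4.1 Uniform bounds

**Lemma 11.** *Let $\phi:\mathbb R^2\to\mathbb R$ be locally Lipschitz, with*
$$\|\nabla\phi(z)\|\le\min(K,1+\|z\|)^{p-2}(1+\|z\|)\quad\text{almost everywhere}.$$
*Put $z_i(x)=((Ax)_i,(Bx)_i)$. Under (2),*
$$\mathbb E\sup_{x\in S}\Big|\sum_i\big(\phi(z_i(x))-\mathbb E\phi(z_i(x))\big)\Big|\le C\sqrt{nd}.$$

*Proof.* For $x\ne y$, set
$$\Gamma=\frac{\phi(z_1(x))-\phi(z_1(y))}{\|x-y\|},\quad U=\frac{\|z_1(x)-z_1(y)\|}{\|x-y\|},\quad V=1+\|z_1(x)\|+\|z_1(y)\|.$$
The variable $\Gamma$ is centered, and $U,V$ have bounded subgaussian norms. We have both $|\Gamma|\le UV^{p-1}$ and $|\Gamma|\le K^{p-2}UV$. Hence, for $|\lambda|\le cK^{2-p}$ with $c$ small,
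$$\mathbb Ee^{\lambda\Gamma}\le1+\lambda^2\,\mathbb E\big[U^2V^{2p-2}e^{cUV}\big]\le e^{C\lambda^2}.$$
By (2), the choice $\lambda=c/\sqrt\alpha$ is admissible.

For $j\ge0$, take a $2^{-j}$-net $N_j$ of $S$ with $|N_j|\le(3\cdot2^j)^d$, and let $N_{-1}$ be a single point. Link each point of $N_j$ to a nearest point of $N_{j-1}$. The largest absolute increment of the sum along these links has expectation at most
$$2^{1-j}\Big(\frac{\log(2|N_j|)}{\lambda}+Cn\lambda\Big)\le C2^{-j}(j+1)\sqrt{nd}.$$
Sum over $j$ and use continuity. The initial point contributes at most $C\sqrt n$, by its variance. ∎

**Lemma 12.** *For $T\ge1$,*
$$\mathbb E\sup_{x\in S}\sum_i\langle a_i,x\rangle^2\,\mathbf 1_{\{|\langle a_i,x\rangle|>T\}}\le C\big(d+ne^{-T^2/8}\big).$$

*Proof.* The supremum is at most $4N^2$, where
$$N=\sup_{x\in S}\big\|(|Ax|-T/2)_+\big\|=\sup_{x\in S,\ \|w\|\le1}\big(w^\top Ax-\tfrac T2\|w\|_1\big).$$
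The increment variance of $w^\top Ax$ is $\|w-w'\|^2+\langle w,w'\rangle\|x-x'\|^2$. This is at most that of $\langle g,w\rangle+\langle g',x\rangle$ for independent standard Gaussian vectors $g,g'$. By Sudakov–Fernique,
$$\mathbb EN\le\sqrt d+\big(n\,\mathbb E(|g_1|-T/2)_+^2\big)^{1/2}\le\sqrt d+C\big(ne^{-T^2/8}\big)^{1/2}.$$
Finally, $N$ is $1$-Lipschitz in $A$, so its variance is at most one. ∎

*Proof of Lemma 2.* (1) The pair $(A_t,\frac d{dt}A_t)$ has the law of $(A,B)$ for every $t$. By Taylor's formula with integral remainder, it suffices to show that $\mathbb E\sup|\ddot F|\le C\sqrt{nd}$, where
$$\ddot F(x)=\sum_i\Big(\psi''((Ax)_i)\,(Bx)_i^2-(Ax)_i\,\psi'((Ax)_i)\Big).$$
Gaussian integration by parts gives $\mathbb E\ddot F(x)=0$. Set
$$\phi(z)=\psi''(z_1)\min(z_2^2,K^2)-z_1\psi'(z_1).$$
By (3), a constant multiple of $\phi$ satisfies the hypothesis of Lemma 11. By Lemma 12 applied to $B$, and by (2),
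$$\mathbb E\sup_x\Big|\ddot F(x)-\sum_i\phi(z_i(x))\Big|\le CK^{p-2}d\le C\sqrt{nd}.$$
Since $\ddot F$ is centered, this also bounds $n|\mathbb E\phi(z_1(x))|$. Lemma 11 now gives the claim.

(2) Put $e_t=(\cos t,\sin t)$ and $\phi(z)=\psi(\langle z,e_t\rangle)-\psi(z_1)$. This function has Gaussian mean zero. Its gradient is the integral over $s\in[0,t]$ of $\partial_s[\psi'(\langle z,e_s\rangle)e_s]$. By (3), the integrand has norm at most $C\min(K,1+\|z\|)^{p-2}(1+\|z\|)$. Apply Lemma 11 to $\phi/(Ct)$.

(3) The function $\phi(z)=(1/4-|z_1-3/4|)_+$ has positive Gaussian mean, and $\psi'(z_1)^2\ge c\,\phi(z)$. By Lemma 11 and Markov's inequality, $\sum_i\phi(z_i(x))$ is at least half its mean for all $x$, except with probability $C/\sqrt\alpha\le C\varepsilon$. ∎

### 4.2 Comparison of widths

*Proof of Lemma 3.* Let $\Gamma_x=v_A(x)^\top Bx/\sqrt{c_0n}$ and $w_0=\mathbb E\sup_X\Gamma$. Put $\operatorname{dist}(x,y)=\min_\pm\|x\pm y\|$. Writing $v=v_A(x)$ and $v'=v_A(y)$, we have
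$$c_0n\,\mathbb E(\Gamma_x-\Gamma_y)^2=\|v\|^2+\|v'\|^2-2\langle v,v'\rangle\langle x,y\rangle\ge2\|v\|\|v'\|\,(1-|\langle x,y\rangle|).$$
Hence $\mathbb E(\Gamma_x-\Gamma_y)^2\ge\operatorname{dist}(x,y)^2$.

Take a maximal $1/2$-separated set $x_1,\dots,x_N$ in $(X,\operatorname{dist})$. Sudakov's minoration gives $\sqrt{\log N}\le Cw_0$. Let
$$X_j=\{x\in X\cup(-X):\ \|x-x_j\|\le1/2\}.$$
On $X_j$, the distance $\operatorname{dist}$ coincides with the Euclidean distance. Assign to each point of $X_j$ a representative in $X$ that agrees with it up to sign. Sudakov–Fernique then gives $\mathbb E\sup_{X_j}\langle g,x\rangle\le w_0$, and the same holds for $-X_j$.

These $2N$ sets cover $X\cup(-X)$, and each supremum is $1$-Lipschitz in $g$. Therefore
$$w(X)\le w_0+\sqrt{2\log(2N)}\le C(1+w_0).\qquad∎$$

### 4.3 Comparison with the Gaussian model

*Proof of Proposition 6.* We pass from $\bar F_A$ to $H$ in four steps.

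*Lowering the cutoff.* Let $K_0=\min(K,\alpha^{1/100})$, and define $\psi_0$ and $\bar F^0_A$ with $K_0$ in place of $K$. Note that $e^{-K_0^2/8}\le C/\alpha$. Since $|\psi(r)-\psi_0(r)|\le4K^2r^2\mathbf 1_{\{|r|>K_0\}}$, Lemma 12 gives
$$\mathbb E\sup|\bar F_A-\bar F_A^0|\le CK^2/\sqrt\alpha=o(1).$$

*Discretization.* Take a $(1/\alpha)$-net $N\subseteq Z$ with $\log|N|\le Cd\log\alpha$. The Lipschitz constant of $\bar F_A^0$ is at most $CK_0^3\|A\|/\sqrt d$, whose mean is $O(K_0^3\sqrt\alpha)$. The Lipschitz constant of $H$ has mean $O(1)$, since standard Gaussian tensors of orders two and four have expected operator norm $O(\sqrt d)$. Replacing $Z$ by $N$ therefore changes either expected maximum by $(1+L)\,o(1)$.

*Replacement of summands.* On $\mathbb R^N$, define
$$\Psi(w)=\beta^{-1}\log\sum_{z\in N}e^{\beta(w_z+R(z))},\qquad \beta=d\,\alpha^{1/8}.$$
It differs from $\max_N(w+R)$ by at most $\beta^{-1}\log|N|=o(1)$. Its third derivative in a direction $v$ is at most $8\beta^2\|v\|_\infty^3$ in absolute value.

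The vector $\big(\sum_j\bar F_A^0(x^j)\big)_{z\in N}$ is a sum of $n$ independent, identically distributed, centered vectors $V_i$, with
$$\|V_i\|_\infty\le b=CK_0^4/\sqrt{nd}.$$
Extend the sequence by independent copies, and put $\Sigma_k=2^{-k}\sum_{i\le4^kn}V_i$. To pass from $\Sigma_k$ to $\Sigma_{k+1}$ in law, replace each summand in turn by $2^{-k-1}$ times a sum of four independent copies of $V_1$. Each replacement preserves the first two moments. Taylor's formula therefore gives
$$|\mathbb E\Psi(\Sigma_k)-\mathbb E\Psi(\Sigma_{k+1})|\le C2^{-k}n\beta^2b^3\le C2^{-k}\alpha^{-1/4}K_0^{12}.$$
The sum over $k$ is $O(\alpha^{-0.13})$.

As $k\to\infty$, the vector $\Sigma_k$ converges in law to a Gaussian vector $\Sigma_\infty$ with the same covariance. Since $\Psi$ is Lipschitz and the second moments are constant in $k$, we also have $\mathbb E\Psi(\Sigma_k)\to\mathbb E\Psi(\Sigma_\infty)$.

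*Correction of the covariance.* The Gaussian $L^2$ distance between $r^4$ and $\psi_0(r)$ is at most $Ce^{-K_0^2/8}\le C/\alpha$. Hence the covariances of $\Sigma_\infty$ and $\big(\sum_jH(x^j)\big)_{z\in N}$ differ entrywise by at most $C/(\alpha d)$. By the quantitative Sudakov–Fernique inequality, the corresponding expected maxima differ by $O(\sqrt{(\log\alpha)/\alpha})=o(1)$. ∎

## 5. Concluding Remarks

The landscape of a random overcomplete tensor is not benign. Below the level identified by Ge and Ma, and on the same scale $\sqrt{nd}$, lie exponentially many stable maxima that are nearly orthogonal to all components. A convergence proof for local search in this regime must therefore use the initialization or the trajectory.

### 5.1 Optimization

Each spurious maximum has an open basin of attraction. We have not estimated the total volume of these basins, so the results do not determine where a uniformly random initialization converges.

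### 5.2 Smaller ranks and other orders

The logarithmic factor enters because $K$ must exceed all $n$ correlations at once. Our argument does not decide whether spurious maxima already appear when $n/d$ is a large constant. Existence holds at every order $p\ge3$, whereas the exponential count is proved only for $p=4$, where Lemmas 8 and 9 use the explicit covariance.

## Appendix: Selected background

For the first three statements, see Vershynin (2018). The fourth, in the form needed here, is in Chatterjee (2005).

**Concentration.** If $\phi$ is $L$-Lipschitz and $g$ is standard Gaussian, then $\operatorname{Var}\phi(g)\le L^2$ and $\mathbb P(\phi(g)\ge\mathbb E\phi(g)+t)\le e^{-t^2/(2L^2)}$.

**Finite maxima.** The expected maximum of $N$ such functions exceeds the largest of their means by at most $L\sqrt{2\log N}$.

**Sudakov minoration.** If $N$ centered jointly Gaussian variables have pairwise $L^2$ distances at least $r$, their expected maximum is at least $cr\sqrt{\log N}$.

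**Sudakov–Fernique.** Let $U,V$ be Gaussian vectors in $\mathbb R^N$ with equal means. If $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(V_i-V_j)$ for all $i,j$, then $\mathbb E\max U\le\mathbb E\max V$. This extends to separable processes. If instead these variances differ by at most $r$, the expected maxima differ by at most $\sqrt{r\log N}$.
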